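# Matching regret bounds for Stochastic Gradient Bandits

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

## Abstract

We determine the additive term in the logarithmic regret of discrete-time stochastic gradient bandits. Under the assumptions of Baudry (2026), the regret exceeds $\frac{K-1}{K\eta}\log(1+\eta\Delta_{\rm g}T)$, where $\Delta_{\rm g}$ is the geometric mean of the gaps, by a nonnegative amount that is bounded in $T$. We bound this amount for every gap vector. For nondegenerate reward noise, we prove a lower bound that matches up to constants in the prefactor and in the base of one exponential. For $K\ge5$, the worst-case exponent of $\Delta_{\max}/\Delta_{\min}$ is exactly $(K-4)/2$, where the previous bound gave $K-2$. The dependence on $K$ changes from linear to exponential at an explicit, instance-dependent learning rate.

## Introduction

Jia and Ouyang (2026) proved logarithmic regret for stochastic gradient bandits (`SGB`) with a fixed learning rate $\eta$ of order $\Delta_{\min}/K$. Baudry (2026, Theorem 2.1) sharpened their result. His bound has leading coefficient $(K-1)/\eta$ and, for unequal gaps, an additive term of order $\rho^{K-2}/\eta$, where $\rho=\Delta_{\max}/\Delta_{\min}$. He leaves open whether this term is intrinsic. We answer this question, with three improvements.

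(1) *The exact leading term at every horizon.* We obtain the coefficient $\frac{K-1}{K\eta}$ from above and from below, with a bounded remainder. Baudry (2026, Lemma 3.1) identified this coefficient asymptotically, with an upper remainder of order $\sqrt{\log T}$.

(2) *A smaller failure term.* Its exponential part depends on the gap ratios through one explicit integral $\kappa$. For bounded rewards, the worst-case exponent of $\rho$ is more than halved. When $\eta\lesssim\Delta_{\min}/(K\kappa)$, the whole term is $O(K\log(e\rho)/\eta)$.

(3) *A lower bound for every gap vector.* It holds over the whole admissible range of learning rates, and shows that exponential dependence on $K$ does occur.

Two other results are close to ours. For rewards in $[0,1]$, Lattimore (2026b) proves regret $O(K\log K\log T/\eta)$ under the horizon-dependent condition $\eta\lesssim\Delta_{\min}^2/(\Delta_{\max}\log(KT))$. Lattimore (2026a) studies the diffusion approximation with gaps $(0,\Delta,1,\dots,1)$. He shows that its regret is linear up to a horizon exponential in $K$ when $\Delta^2\lesssim\eta\lesssim1/K$. Our lower bound uses the mechanism he identified, in which the second-best arm takes an early lead by chance. We quantify it in discrete time, for all gaps and all $K\ge3$.

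We also use the regret decomposition of Baudry et al. (2025), the subset potentials of Jia and Ouyang, and the sum $S_t$ from Baudry (2026, Section 3.1.1). The variables $\exp(-\theta_{t,i})$ appear in all the 2026 works above.

Section 1 gives the setting. Section 2 states the results and bounds the failure term. Section 3 treats the post-convergence term, and Section 4 proves the lower bound.

## 1 The previous finite-time bound for SGB

### 1.1 Algorithm, notation, and assumptions

Let $\mathcal F_t$ be the information available before round $t\ge1$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The algorithm draws $A_t$ from $\pi_{t,i}=e^{\theta_{t,i}}/Z_t$, where $Z_t=\sum_je^{\theta_{t,j}}$. The reward satisfies $\mathbb E[Y_t\mid\mathcal F_t,A_t=i]=\mu_i$, and its law may depend on the past. With an $\mathcal F_t$-measurable baseline $b_t$ and $X_t=Y_t-b_t$,

$$\theta_{t+1}=\theta_t+\eta X_t(e_{A_t}-\pi_t),\qquad\theta_1=0.\tag{1.1}$$

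In particular, the logits sum to zero. We take $K\ge3$, since Baudry (2026) already obtains a bounded remainder for two arms. We order the gaps $\Delta_i=\mu_1-\mu_i$ as $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$ and write

$$\delta=\Delta_2=\Delta_{\min},\qquad r_i=\Delta_i/\delta,\qquad\rho=r_K,\qquad\Delta_{\rm g}=\prod_{j\ge2}\Delta_j^{1/(K-1)}.$$

Throughout, we make the two assumptions of Baudry's theorem. For some finite $\Gamma$ and some $\varepsilon\in(0,1)$,

$$\mathbb E\big[X_t^2e^{\eta K|X_t|}\mid\mathcal F_t,A_t=i\big]\le\Gamma\quad\text{for all }t,i,\tag{1.2}$$

$$\eta K\Gamma\le2(1-\varepsilon)\delta.\tag{1.3}$$

We measure the reward scale by any number $\sigma>0$ such that

$$\mathbb E\big[X_t^2e^{|X_t|/\sigma}\mid\mathcal F_t,A_t=i\big]\le\sigma^2\quad\text{for all }t,i.\tag{1.4}$$

This adds no assumption, since $\sigma=\max\{\sqrt\Gamma,1/(\eta K)\}$ always works. For the usual reward models, $\sigma$ can be chosen independently of $\eta$ and $K$. For instance, $\sigma=3M/2$ works when $|X_t|\le M$.

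Let $\Delta_t^\pi=\sum_i\pi_{t,i}\Delta_i$ and $g_t=(1-\pi_{t,1})\Delta_t^\pi$. The logit drift is $\mathbb E_t[\theta_{t+1,i}-\theta_{t,i}]=\eta\pi_{t,i}(\Delta_t^\pi-\Delta_i)$. Hence the regret $R_T=\mathbb E\sum_{t\le T}\Delta_t^\pi$ splits into a post-convergence term and a failure term:

$$R_T=P_T+B_T,\qquad P_T=\mathbb E\sum_{t\le T}\pi_{t,1}\Delta_t^\pi=\frac{\mathbb E\theta_{T+1,1}}\eta,\qquad B_T=\mathbb E\sum_{t\le T}g_t.$$

We set $B=\lim_TB_T$. The letters $C,c$ denote positive universal constants, and $C_\alpha,c_\alpha$ depend only on a parameter $\alpha$ introduced below. Their values may change between lines.

### 1.2 Results of Jia–Ouyang and Baudry

Write $\mathsf C_t=\operatorname{diag}(\pi_t)-\pi_t\pi_t^\top$, so that

$$v^\top\mathsf C_tv'=\sum_{i<j}\pi_{t,i}\pi_{t,j}(v_i-v_j)(v_i'-v_j').\tag{1.5}$$

**Lemma 1.1** (Jia and Ouyang, equation (73)). *If $\max_iv_i-\min_iv_i\le q$ and $\mathbb E[X_t^2e^{\eta q|X_t|}\mid\mathcal F_t,A_t]\le\Gamma'$, then*

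$$\mathbb E_te^{v^\top\theta_{t+1}}\le e^{v^\top\theta_t}\Big(1+\eta v^\top\mathsf C_t\mu+\tfrac{\eta^2\Gamma'}2v^\top\mathsf C_tv\Big).$$

For any $q$, this follows from $e^x\le1+x+\frac{x^2}2e^{|x|}$ by conditioning on $A_t$. By induction, it also gives the finite-round integrability used below.

**Theorem 1.2** (Baudry, Theorem 2.1, with $\Gamma_1=\Gamma_K=\Gamma$). *Let $C_\varepsilon=(\Delta_{\max}-\delta+\eta\Gamma/2)/(\varepsilon\delta)$ and $B_0=\frac{(1+C_\varepsilon)^{K-1}-1}{\eta\varepsilon C_\varepsilon}$. Then $B\le B_0$ and, for all $T\ge1$,*

$$R_T\le\frac{K-1}\eta\log\Big(1+\frac{\eta\Delta_{\max}+\eta^2\Gamma/2}KT\Big)+B_0.$$

## 2 Improved result and analysis of the failure term

Define

$$\ell_T=\frac{K-1}{K\eta}\log(1+\eta\Delta_{\rm g}T),\qquad\nu=\frac{K\eta\sigma^2}\delta,$$

$$D=K+\frac1K\sum_{2\le i<j\le K}\log\frac{\Delta_j}{\Delta_i},\qquad\kappa=\int_1^\infty\prod_{i=1}^K\Big(\frac{1+r_i}{x+r_i}\Big)^{2/K}dx.$$

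We have $D\le K\log(e\rho)$. Each factor in the integral increases with $r_i$, so $1\le\kappa\le1+\rho$.

**Theorem 2.1** (Regret bound with the exact leading term). *Under (1.2) and (1.3), every integer $T\ge1$ satisfies*

$$0\le R_T-\ell_T\le\frac C\eta\left(D+\frac{1+\big(C\nu(\kappa+\nu)\big)^{K/2}}\varepsilon\right).$$

**Theorem 2.2** (Matching lower bound). *Suppose also that $\mathbb E[|Y_t-\mu_2|\mid\mathcal F_t,A_t=2]\ge\alpha\sigma$ for all $t$, where $\alpha\in(0,1]$. Then $\nu\le2/\alpha^2$ and*

$$\liminf_{T\to\infty}(R_T-\ell_T)\ge B\ge\frac{c_\alpha}\eta\Big(D+(c_\alpha\nu\kappa)^{K/2}\Big).$$

**Discussion of the results.** In the setting of Theorem 2.2, $\kappa+\nu\le C_\alpha\kappa$. For fixed $\alpha$ and $\varepsilon$, both bounds thus have the form $\eta^{-1}(D+(\mathrm{const}\cdot\nu\kappa)^{K/2})$. We do not identify the best constant in the base or the best dependence on $\varepsilon$.

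*Dependence on $K$.* Put $\eta_*=\delta/(K\sigma^2\kappa)$, so that $\nu\kappa=\eta/\eta_*$. If $\eta\le c\eta_*$, the assumptions hold with $\Gamma=\sigma^2$ and $\varepsilon=1/2$, and $R_T\le\ell_T+CD/\eta$ for all $T$. For admissible $\eta\ge C_\alpha\eta_*$, we have $B\ge c_\alpha2^K/\eta$.

*Dependence on the gaps.* Keeping only the first $k>K/2$ factors in the integral gives $\kappa\le K(1+r_k)/(2k-K)$. Thus $\kappa=O(1)$ if two thirds of the arms have gap $O(\delta)$, however bad the others are.

For a given $\rho$, the largest $\kappa$ occurs when $r_3=\dots=r_K=\rho$. Splitting the integral at $\rho$ then gives $\kappa\asymp\int_1^\rho x^{-4/K}dx+\rho^{1-4/K}$. For fixed $K,\alpha,\varepsilon$ and $\nu\asymp1$, the worst-case additive term, multiplied by $\eta$, has the following order.

| | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|
| Theorem 1.2 (upper bound) | $\rho$ | $\rho^2$ | $\rho^{K-2}$ |
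| Theorems 2.1–2.2 (exact order) | $\log(e\rho)$ | $\log^2(e\rho)$ | $\rho^{(K-4)/2}$ |

The last row is attained by Bernoulli rewards with means $(\frac34,\frac34-\delta,\frac14,\dots,\frac14)$, zero baseline and $\eta=\delta/(2K)$. There we may take $\sigma=3/2$, $\alpha=1/4$ and $\varepsilon=1/2$.

*Nearly equal gaps.* In this case $B_0$ can be smaller than the bound of Theorem 2.1. The binomial formula and $C_\varepsilon\ge\log\rho$ give $D\le\frac32\eta B_0$. Lemma 3.1 therefore also yields $R_T\le\ell_T+21B_0$ on every instance.

**Idea of the proof.** The subset potential is large at the uniform policy, so we start it later. In a suitable clock, the differences $e^{-\theta_{t,j}}-e^{-\theta_{t,1}}$ grow at rates close to $\Delta_j$, up to a random error $W$. The product of the $e^{-\theta_{t,i}}$ is one, so these differences determine the policy. We follow them until the potential is typically bounded. The remaining cost is the $K$th moment of $W$, and its square-root dependence on the variance produces the exponent $K/2$.

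**Lemma 2.3** (Failure regret bound). $\ \eta B\le CD+\frac C\varepsilon\big(1+(C\nu(\kappa+\nu))^{K/2}\big)$.

*Proof of Theorem 2.1.* Lemma 3.1 gives $0\le R_T-\ell_T\le9D/\eta+7B$. Substitute Lemma 2.3. □

### 2.1 Proof of the failure regret bound

We state four ingredients and combine them. Their proofs follow in Sections 2.1.1 and 2.2. Define

$$u_{t,i}=e^{-\theta_{t,i}},\qquad d_t=\eta/Z_t,\qquad S_t=\sum_{n<t}d_n,\qquad\tau(s)=\min\{t:S_t\ge s\}.$$

Then $\prod_iu_{t,i}=1$ and $\eta\pi_{t,i}=d_t/u_{t,i}$.

**Lemma 2.4** (Clock). *Each $\tau(s)$ is almost surely finite. With $\bar d=\eta/K$, we have $d_t\le\bar d\le1/(\rho\Delta_{\max})$ and $\Delta_{\max}d_t\le3u_{t,1}$. Moreover,*

$$\mathbb E_tu_{t+1,i}-u_{t,i}=d_t(\Delta_i-\Delta_t^\pi+\omega_{t,i}),\qquad0\le\omega_{t,i}\le\eta\Gamma/2\le\delta/3.\tag{2.1}$$

For $s\ge0$, let $a(s)$ be the positive solution of $\prod_{i=1}^K(a+\Delta_is)=1$. This function decreases from $a(0)=1$ and satisfies $a(s)\ge1-\Delta_{\max}s$. Set

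$$\beta=\prod_{i=1}^K(1+r_i)^{-1/K},\qquad s_*=\frac\beta\delta,\qquad f(s)=\sum_{j\ge2}\frac{\Delta_j}{a(s)+\Delta_js}.$$

Then $a(s_*)=\beta$ and $s_*\ge1/(2\Delta_{\max})\ge\bar d/2$.

**Lemma 2.5** (Reference curve). *Let $Q=\int_0^{s_*}a$ and $J=\int_0^{s_*}f$. Then*

$$Q=\frac{1+\kappa}2\beta s_*\ge\frac3{8\Delta_{\max}},\qquad D-2K\le J\le3D,\qquad f(s)\le K\min\Big\{\frac1s,-\frac{a'(s)}{a(s)}\Big\}.$$

*In particular, $\bar d\le3Q/\rho$.*

**Lemma 2.6** (Restarted potential). *Every almost surely finite stopping time $\tau$ satisfies*

$$\eta\,\mathbb E\sum_{t\ge\tau}g_t\le\frac1\varepsilon\,\mathbb E\prod_{j\ge2}\Big(1+9r_j\frac{u_{\tau,1}}{u_{\tau,j}}\Big).$$

*Also, $\mathbb E\log\pi_{t,1}\to0$ as $t\to\infty$.*

For use in Section 4, the last ingredient allows the mean of arm 2 to be raised. A *perturbation* consists of $\mathcal F_t$-measurable numbers $\gamma_t\ge0$ and a probability $\tilde{\mathbb P}\ll\mathbb P$ under which:

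- $A_t$ has conditional law $\pi_t$;
- arm $i$ has conditional mean $\mu_i+\gamma_t\mathbf 1\{i=2\}$;
- (1.2) and (1.4) hold with their right sides multiplied by $6/5$.

We write $G_t=\sum_{n<t}\gamma_nd_n$. The unperturbed case is $\gamma=0$ and $\tilde{\mathbb P}=\mathbb P$.

Given $L\ge2$, set $s_0=Ls_*$, $\tau=\tau(s_0)$ and $U=\Delta_{\max}s_0=L\rho\beta$. Then $U\ge1$ and $S_\tau\le2s_0$. Define

$$N_{t,j}=u_{t,j}-u_{t,1}-\Delta_jS_t+G_t\mathbf 1\{j=2\},\qquad W_t=\max_{1\le j\le K}\big(|N_{t,j}|-\tfrac12\Delta_jS_t\big),\qquad W=\max_{t\le\tau}W_t.$$

If $W_t\le y$, then for every $j$,

$$\tfrac12\Delta_jS_t-y\le u_{t,j}-u_{t,1}+G_t\mathbf 1\{j=2\}\le\tfrac32\Delta_jS_t+y.\tag{2.2}$$

Since $\prod_ju_{t,j}=1$, the definition of $a$ then gives

$$a(2S_t)-y\le u_{t,1}\le a(S_t/2)+y+G_t.\tag{2.3}$$

**Lemma 2.7** (Tracking estimate). *Consider a perturbation with $G_t\le\bar G\le U$ for all $t$, where $\bar G$ is deterministic. Let $w\le U$ satisfy*

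$$w\ge100\nu L\beta,\qquad w^2\ge100\nu\beta(\kappa\beta+L\beta+L\bar G).\tag{2.4}$$

*Then $\tilde{\mathbb P}(W\ge y)\le\exp(2K-Ky/(2w))$ for $0<y\le U$. In the unperturbed case, $\mathbb EW^K\le(Cw)^K$.*

*Proof of Lemma 2.3.* We work in the unperturbed case, with $\bar G=0$ and

$$L=16,\qquad w=1600\beta\sqrt{\nu(\kappa+\nu)}.\tag{2.5}$$

These choices satisfy (2.4). If $w>U$, then $w>1$, and Lemma 2.6 at round one gives $\eta B\le\varepsilon^{-1}(9/\beta)^K\le\varepsilon^{-1}(9w/\beta)^K$. This suffices, so assume $w\le U$.

Call a round $t\le\tau$ *regular* if $4W\le u_{t,1}+\delta S_t$. The next three steps are pathwise.

**1. Regular rounds.** By (2.2), for all $j$,

$$\tfrac14(u_{t,1}+\Delta_jS_t)\le u_{t,j}\le2(u_{t,1}+\Delta_jS_t).$$

Let $s\in[S_t,S_{t+1})$. Multiplying the upper bounds shows that $a(2s)\le2u_{t,1}$. Lemma 2.4 gives $\Delta_js\le\Delta_jS_t+3u_{t,1}$. Hence $a(2s)+2\Delta_js\le32u_{t,j}$. Since $\eta\Delta_t^\pi=d_t\sum_j\Delta_j/u_{t,j}$,

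$$\eta\sum_{t<\tau\text{ regular}}\Delta_t^\pi\le32\int_0^{2s_0}f(2s)\,ds\le16(J+K\log64)\le CD.$$

**2. Other rounds.** Here $u_{t,1}+\delta S_t<4W$, so (2.2) gives $u_{t,j}\le6W(1+r_j)$ for all $j$. Taking the product shows that $6W\ge\beta$. Therefore

$$\frac{\Delta_j}{u_{t,j}}=\Delta_j\prod_{i\ne j}u_{t,i}\le\frac{(6W/\beta)^{K-1}}{s_*}\le\frac{(6W/\beta)^K}{s_*}.$$

As $S_\tau\le32s_*$, these rounds contribute at most $32K(6W/\beta)^K$ to $\eta\sum_{t<\tau}\Delta_t^\pi$.

**3. The potential at round $\tau$.** If $\tau$ is regular, then $u_{\tau,j}\ge4\beta r_j\ge2\beta(1+r_j)$ for $j\ge2$. Thus $u_{\tau,1}\le2^{1-K}\beta$, and the product in Lemma 2.6 is at most $\exp(\frac94(K-1)2^{1-K})\le4$. Otherwise, the bounds of step 2 show that this product is

$$u_{\tau,1}\prod_{j\ge2}(u_{\tau,j}+9r_ju_{\tau,1})\le(42W/\beta)^K.$$

We use $g_t\le\Delta_t^\pi$ before $\tau$ and Lemma 2.6 from $\tau$ on. This gives $\eta B\le CD+\varepsilon^{-1}(4+\mathbb E(CW/\beta)^K)$. Lemma 2.7 and (2.5) finish the proof. □

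#### 2.1.1 Proof of the tracking estimate

**Tail below $U$.** Fix $y\in(0,U]$ and put $\lambda=K/w$. By (2.4) and $\Delta_{\max}\le2\sigma$,

$$\lambda\eta\sigma^2s_0=\nu L\beta/w\le\tfrac1{100},\qquad K\eta\sigma\le\lambda U\eta\sigma\le\tfrac1{50}.\tag{2.6}$$

Let $\tau'$ be the minimum of $\tau$ and the first round with $W_t\ge y$. Fix $j\ge2$ and a sign, and set $H_t=\pm N_{t,j}-\frac12\Delta_jS_t$. For $t<\tau'$, (2.2) and (2.3) give

$$u_{t,1}+u_{t,j}\le n_t+\tfrac32\Delta_js_0\le9U,\qquad n_t:=2a(S_t/2)+3y+2\bar G.\tag{2.7}$$

Write $H_{t+1}=H_t'+\xi_t$, where $\xi_t$ is the increment of $\pm(u_{t,j}-u_{t,1})$. Then $H_t'$ is $\mathcal F_t$-measurable, and $H_t'\ge-9U-\frac32\Delta_jS_{t+1}-\bar G\ge-13U$.

Under $\tilde{\mathbb P}$, equation (2.1) holds with the perturbed means and with remainders in $[0,2\delta/5]$. The first-order terms cancel in $N_{t,j}$, so

$$H_t'+\tilde{\mathbb E}_t\xi_t\le H_t-\Delta_jd_t/10.\tag{2.8}$$

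The increment need not have exponential moments, so we use $\bar\xi_t=\min\{\xi_t,14U\}$. The lower bound on $H_t'$ ensures that $\min\{H_{t+1},y\}\le H_t'+\bar\xi_t$. We have $|\xi_t|\le9U(e^{\eta|X_t|}-1)$. Treating $\eta|X_t|\le1$ and $\eta|X_t|>1$ separately gives $\bar\xi_t\le16U\eta|X_t|$. Consequently,

$$e^{\lambda\bar\xi_t}\le1+\lambda\xi_t+\tfrac12\lambda^2\xi_t^2e^{16\lambda U\eta|X_t|},\qquad\xi_t^2\le2\eta^2X_t^2e^{2\eta|X_t|}\sum_{i\in\{1,j\}}u_{t,i}^2(\mathbf 1\{A_t=i\}-\pi_{t,i})^2.$$

By (2.6), $(2+16\lambda U)\eta\le1/\sigma$. Thus (1.4) yields

$$\tilde{\mathbb E}_te^{\lambda\bar\xi_t}\le\exp\big(\lambda\tilde{\mathbb E}_t\xi_t+2\lambda^2\eta\sigma^2(u_{t,1}+u_{t,j})d_t\big).$$

Insert (2.7). By (2.6), the term containing $\Delta_js_0$ is at most $0.03\lambda\Delta_jd_t$, which (2.8) absorbs. Therefore

$$\exp\Big(\lambda\min\{H_t,y\}-2\lambda^2\eta\sigma^2\sum_{k<t}n_kd_k\Big),$$

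stopped at $\tau'$, is a supermartingale starting at one.

Since $a$ decreases, $\bar d\le3Q$ and $Q\le\kappa\beta s_*$,

$$\sum_{t<\tau}a(S_t/2)d_t\le\bar d+2\int_0^{s_0}a\le(5\kappa+2L)\beta s_*.$$

Using $\lambda^2\eta\sigma^2s_*=K\nu\beta/w^2$ and (2.4), the subtracted term is at most

$$\frac{2K\nu\beta}{w^2}\big(10\kappa\beta+4L\beta+4L\bar G+6Ly\big)\le K+\frac{\lambda y}2.$$

On $\{W\ge y\}$, some choice of $j$ and sign has $H_{\tau'}\ge y$. Optional stopping and a union bound give $\tilde{\mathbb P}(W\ge y)\le2Ke^{K-\lambda y/2}\le e^{2K-Ky/(2w)}$.

**The $K$th moment.** Consider the unperturbed case. By (2.6), Lemma 1.1 applies to $v=-2Ke_i$ with $\Gamma'=\sigma^2$. Also $\nu L\beta\le w\le U$ implies $K\eta\sigma^2\le\Delta_{\max}$. Hence

$$\mathbb E_tu_{t+1,i}^{2K}-u_{t,i}^{2K}\le4K\Delta_{\max}u_{t,i}^{2K-1}d_t\le\frac{4Kd_t}{s_0}\big(u_{t,i}^{2K}+U^{2K}\big).$$

So $(u_{t,i}^{2K}+U^{2K})e^{-4KS_t/s_0}$ is a supermartingale, and $\mathbb P(\max_{t\le\tau}u_{t,i}\ge x)\le2e^{8K}(U/x)^{2K}$. Since $W\le U+\max_{t\le\tau,\,i}u_{t,i}$, we obtain $\mathbb P(W\ge y)\le(CU/y)^{2K}$ for $y\ge U$. For such $y$,

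$$\mathbb P(W\ge y)\le\mathbb P(W\ge U)^{1/4}\,\mathbb P(W\ge y)^{3/4}\le C^Ke^{-KU/(8w)}(U/y)^{3K/2}.$$

Integrating both tail bounds against $Ky^{K-1}dy$ gives

$$\mathbb EW^K\le(2e^2w)^K+2\big(CUe^{-U/(8w)}\big)^K\le(Cw)^K.\qquad\square$$

### 2.2 Supporting results

*Proof of Lemma 2.4.* The arithmetic–geometric mean inequality gives $Z_t\ge K$. Since $|\mu_i-b_t|\le\sqrt\Gamma$, we have $\Delta_{\max}^2\le4\Gamma$. Then (1.3) gives $\eta\Delta_{\max}\le8/(K\rho)$. Together with $d_t\le\eta u_{t,1}$, this proves the bounds on $d_t$. Equation (2.1) follows from $e^x\ge1+x$ and Lemma 1.1 with $v=-e_i$.

By (2.1), the process $u_{t,i}+2\Delta_{\max}(s+\bar d-S_t)$, stopped at $\tau(s)$, is a nonnegative supermartingale. On $\{\tau(s)=\infty\}$, all the $u_{t,i}$ are thus almost surely bounded. Then $Z_t=\sum_i\prod_{j\ne i}u_{t,j}$ is bounded and $S_t\to\infty$, a contradiction. □

*Proof of Lemma 2.5.* Let $\varphi(x)=\prod_i\big(\frac{1+r_i}{x+r_i}\big)^{1/K}$. For $x\in[1,\infty)$, the curve is parametrized by $s=s_*\varphi(x)$ and $a=\beta x\varphi(x)$. Integration by parts gives

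$$Q=-\beta s_*\int_1^\infty x\varphi\varphi'\,dx=\frac{1+\kappa}2\beta s_*.$$

The lower bound on $Q$ follows by integrating $1-\Delta_{\max}s$ over $[0,1/(2\Delta_{\max})]$.

The same substitution gives

$$J=\frac1K\sum_{i\ge1}\sum_{j\ge2}I_{ij},\qquad I_{ij}=\int_1^\infty\frac{r_j\,dx}{(x+r_i)(x+r_j)}.$$

Let $i\ge2$ and $q=r_j/r_i$. The integral over $(0,\infty)$ equals $q\log q/(q-1)$, read as one at $q=1$. It lies in $[\log_+q,1+\log_+q]$, and the part over $(0,1)$ is at most one. Hence $|I_{ij}-\log_+q|\le1$, and $\frac1K\sum_{i,j\ge2}I_{ij}\in[D-2K,D]$. The bounds on $J$ follow from $0\le I_{1j}\le2I_{2j}$.

Finally, $f\le K/s$ is immediate. Differentiating the equation defining $a$ gives $f=-a'\sum_i(a+\Delta_is)^{-1}\le-Ka'/a$. □

*Proof of Lemma 2.6.* We use the subset potentials of Jia and Ouyang, with weights that depend on the arms and on the subset size. As in Baudry's proof, the singletons pay for the failure term. For nonempty $A\subseteq\{2,\dots,K\}$ with $m=|A|$, set

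$$h_{t,A}=\prod_{j\in A}\frac{\pi_{t,j}}{\pi_{t,1}},\qquad\varepsilon_m=1-\frac{(1-\varepsilon)(m+1)}K,\qquad c_A=\frac{\prod_{j\in A}r_j}{\varepsilon_1\cdots\varepsilon_m},\qquad V_t=\sum_Ac_Ah_{t,A}.$$

Apply Lemma 1.1 to $v=\sum_{j\in A}(e_j-e_1)$, and expand by (1.5). After factoring out $\eta$, a pair $(1,j)$ has coefficient $-k(\Delta_j-k\eta\Gamma/2)$ with $k\in\{m,m+1\}$. This is at most $-m\varepsilon_m\Delta_j$. A pair with $i\in A$ and $j\notin A\cup\{1\}$ has coefficient $\Delta_j-\Delta_i+\eta\Gamma/2\le\Delta_j$. All other pairs vanish. With $\pi_{t,A}=\sum_{i\in A}\pi_{t,i}$, we get

$$\mathbb E_th_{t+1,A}-h_{t,A}\le\eta h_{t,A}\Big(-m\varepsilon_m\pi_{t,1}\Delta_t^\pi+\pi_{t,A}\sum_{j\notin A}\pi_{t,j}\Delta_j\Big).\tag{2.9}$$

For $j\notin A\cup\{1\}$ and $A'=A\cup\{j\}$,

$$c_Ah_{t,A}\pi_{t,A}\pi_{t,j}\Delta_j=\varepsilon_{m+1}c_{A'}h_{t,A'}\pi_{t,1}\delta\pi_{t,A}\le\varepsilon_{m+1}c_{A'}h_{t,A'}\pi_{t,1}\Delta_t^\pi.$$

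Each $A'$ receives $m+1$ such terms, and its own negative drift cancels them. Only the singletons remain:

$$\mathbb E_tV_{t+1}-V_t\le-\eta\Delta_t^\pi\sum_{j\ge2}r_j\pi_{t,j}\le-\eta g_t.$$

Thus $\eta\mathbb E\sum_{t\ge\tau}g_t\le\mathbb EV_\tau$.

For $m\le K-2$, we have $\varepsilon_m\ge(K-1-m)/K$. The $m$ largest factors of $n!$ have product at least $(n/e)^m$. Hence $\varepsilon_1\cdots\varepsilon_m\ge(\frac{K-2}{eK})^m\ge9^{-m}$. Since $\varepsilon_{K-1}=\varepsilon$, every $A$ satisfies $c_A\le\varepsilon^{-1}\prod_{j\in A}9r_j$. This proves the first claim.

In particular, $B<\infty$, so $\mathbb E(1-\pi_{t,1})^2\to0$. Also $\mathbb E[1/\pi_{t,1}]\le1+\mathbb EV_t\le1+V_1$. The inequality $\log(1/p)\le(1-p)/\sqrt p$ on $(0,1]$ and Cauchy–Schwarz give the second claim. □

## 3 A bounded remainder for the post-convergence term

The next lemma shows that $B$ is the asymptotic additive term of the regret, up to $O(K/\eta)$.

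**Lemma 3.1** (Regret in terms of the failure term). *For all $T\ge1$, we have $0\le R_T-\ell_T\le9D/\eta+7B$. Moreover,*

$$B\le\liminf_{T\to\infty}(R_T-\ell_T)\le\limsup_{T\to\infty}(R_T-\ell_T)\le B+9K/\eta.$$

*Proof.* For the upper bounds, we split the rounds at $\tau=\tau(s)$, where $s=(\eta\Delta_{\rm g}T)^{1/K}/\Delta_{\rm g}$. This choice gives $s^K\prod_{j\ge2}\Delta_j=\eta T$.

**Rounds before $\tau$.** For $j\ge2$, let

$$y_{t,j}=\frac{u_{t,j}+\Delta_j(s-S_t)_+}{1+\Delta_js},\qquad\text{so that }y_{1,j}=1.$$

By (2.1), the numerator at round $\tau\wedge n$ has expectation at most $1+\frac43\Delta_j(s+\bar d)$. Hence $\mathbb Ey_{\tau\wedge n,j}\le e$. Since $\theta_{t,1}=\sum_{j\ge2}\log u_{t,j}$, optional stopping, Jensen's inequality and monotone convergence give

$$\eta\,\mathbb E\sum_{t<\tau}\pi_{t,1}\Delta_t^\pi\le K-1+\sum_{j\ge2}\log(1+\Delta_js).\tag{3.1}$$

The function $\theta\mapsto\log(e^{-\theta}+b)$ is convex for $b\ge0$, and $S_{t+1}$ is $\mathcal F_t$-measurable. Also,

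$$e^{-\mathbb E_t\theta_{t+1,j}}\ge e^{-\eta\pi_{t,j}\Delta_t^\pi}(u_{t,j}+\Delta_jd_t).$$

Conditional Jensen's inequality therefore yields

$$\mathbb E_t\log y_{t+1,j}\ge\log y_{t,j}-\eta\pi_{t,j}\Delta_t^\pi.\tag{3.2}$$

We sum up to $\tau\wedge n$, use $\log_+(1/y)\le y/e-\log y$, and apply Fatou's lemma. With $F=\sum_{j\ge2}\log_+(1/y_{\tau,j})$, this gives

$$\mathbb EF\le K-1+\eta\,\mathbb E\sum_{t<\tau}g_t.\tag{3.3}$$

**Rounds from $\tau$ on.** Let $x_t=\eta T\Delta_t^\pi/\pi_{t,1}=\eta T\sum_{j\ge2}\Delta_jh_{t,\{j\}}$ and $\Phi_t=\log(1+x_t)$. We use (2.9) for singletons, where $\varepsilon_1\ge1/3$. By concavity,

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\frac{\eta x_t}{1+x_t}\Big(g_t-\frac{\pi_{t,1}\Delta_t^\pi}3\Big)\le\eta g_t-\frac\eta3\pi_{t,1}\Delta_t^\pi+\frac1{3T}.$$

The choice of $s$ gives

$$x_\tau=\Big(\sum_{j\ge2}\frac{\Delta_js}{u_{\tau,j}}\Big)\prod_{j\ge2}\frac{\Delta_js}{u_{\tau,j}}\le(K-1)e^{2F},$$

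so $\Phi_\tau\le\log K+2F$. Summing the drift over $\tau\le t\le T$ and adding (3.1), we obtain

$$\eta P_T\le\sum_{j\ge2}\log(1+\Delta_js)+K+3\log K+6\,\mathbb EF+3\eta\,\mathbb E\sum_{t\ge\tau}g_t.\tag{3.4}$$

The first sum is at most $\eta\ell_T+K\log2+\sum_{j\ge2}\log_+(\Delta_j/\Delta_{\rm g})$. By convexity of the positive part, the last sum is at most $\frac K{K-1}(D-K)$. With (3.3), this gives $\eta P_T\le\eta\ell_T+9D+6\eta B$. Adding $B_T\le B$ proves the finite-time upper bound.

As $T\to\infty$, the first sum in (3.4) is $\eta\ell_T+o(1)$. The last term vanishes, since $\tau\ge s/\bar d$. For a fixed round $k$, we have $y_{k,j}\ge\Delta_j(s-k\bar d)/(1+\Delta_js)\to1$. Summing (3.2) from round $k$ thus gives $\limsup_T\mathbb EF\le K-1+\eta\mathbb E\sum_{t\ge k}g_t$. Letting $k\to\infty$ proves the bound on the upper limit.

**Lower bounds.** Let $p=K/(K-1)$. The arithmetic–geometric mean inequality gives

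$$\Delta_t^\pi\ge(K-1)\Delta_{\rm g}\,e^{-\theta_{t,1}/(K-1)}/Z_t=(K-1)\Delta_{\rm g}\,\pi_{t,1}e^{-p\theta_{t,1}}.\tag{3.5}$$

Along the segment from $\theta_t$ to $\theta_{t+1}$, the softmax probabilities change by a factor at most $e^{2\eta|X_t|}$. The Hessian of the log-partition function is therefore at most $e^{2\eta|X_t|}\mathsf C_t$ there. Taylor's formula gives

$$\mathbb E_t\log Z_{t+1}-\log Z_t\le\eta\|\pi_t\|_2^2\Delta_t^\pi+\tfrac12\eta^2\Gamma\operatorname{tr}(\mathsf C_t^2)\le\eta\Delta_t^\pi.$$

The last step uses $\eta\Gamma\le\delta$ and $\operatorname{tr}(\mathsf C_t^2)\le(1-\|\pi_t\|_2^2)^2\le2(1-\pi_{t,1})(1-\|\pi_t\|_2^2)$.

Thus $\mathbb E\log Z_t\le\log K+\eta R_{t-1}$. Also $\mathbb E\theta_{t,1}\le\eta R_{t-1}$. Jensen's inequality in (3.5) gives $R_t-R_{t-1}\ge p^{-1}\Delta_{\rm g}e^{-p\eta R_{t-1}}$. Hence $e^{p\eta R_t}-e^{p\eta R_{t-1}}\ge\eta\Delta_{\rm g}$, which sums to $R_T\ge\ell_T$.

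Finally, multiply (3.5) by $\pi_{t,1}$ and argue in the same way:

$$e^{p\eta P_t}-e^{p\eta P_{t-1}}\ge K\eta\Delta_{\rm g}\exp(2\mathbb E\log\pi_{t,1}).$$

By Lemma 2.6, the right side tends to $K\eta\Delta_{\rm g}$. So $P_T\ge\ell_T$ for large $T$, and $\liminf_T(R_T-\ell_T)\ge B$. □

## 4 Proof of the matching lower bound

*Proof of Theorem 2.2.* The noise assumption implies $\Gamma\ge\alpha^2\sigma^2$, so (1.3) gives $\nu\le2/\alpha^2$. By Lemma 3.1, it remains to bound $B$ from below. Put $z=\sqrt{\nu\kappa}$.

**1. A term linear in $K$.** The function $\Psi_t=\sum_{j\ge2}\log(1+\pi_{t,j}/\pi_{t,1})$ is convex in $\theta_t$. Since $\pi_{t,j}/(\pi_{t,1}+\pi_{t,j})\le1-\pi_{t,1}$,

$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge-\eta\sum_{j\ge2}\frac{\pi_{t,j}}{\pi_{t,1}+\pi_{t,j}}\big(\pi_{t,j}\Delta_j+\pi_{t,1}\Delta_t^\pi\big)\ge-2\eta g_t.$$

We have $\Psi_1=(K-1)\log2$. Lemma 2.6 gives $\mathbb E\Psi_t\le-K\mathbb E\log\pi_{t,1}\to0$. Therefore

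$$\eta B\ge K/5.\tag{4.1}$$

**2. The exponential term.** We show that

$$\eta B\ge(c_\alpha z)^K.\tag{4.2}$$

By (4.1), we may assume that $z$ exceeds any fixed threshold depending on $\alpha$. We tilt the rewards of arm 2 until that arm takes the lead, and price the tilt by the standard second-moment argument.

*Parameters.* Set

$$w=15\beta z,\qquad L=\alpha^2z/1000,\qquad\bar G=32w,\qquad\chi=64w/Q.$$

For $z\ge1$, the bound $\nu\le2/\alpha^2$ gives $L(\beta+\bar G)\le\kappa\beta$, then (2.4) and $L\beta\le w$. Lemma 2.5 gives $w^2\le C\nu\delta Q$, and hence $\chi^2\le C\nu\delta\Delta_{\max}\le C\nu\sigma^2/\rho$. Since $2\rho\ge\kappa\ge\alpha^2z^2/2$, taking $z$ large ensures that

$$L\ge8,\qquad\bar G\le U,\qquad56ws_*\le Q,\qquad4\bar d\le Q,\qquad\chi\le\alpha\sigma/10.$$

*The change of measure.* Let $\gamma_t=\chi\min\{u_{t,2},1\}\mathbf 1\{G_t<16w\}$. Then $G_t\le16w+\chi\bar d\le\bar G$. Define

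$$\zeta_t=2\gamma_t\mathbf 1\{A_t=2\}\,\frac{\mathbf 1\{Y_t>\mu_2\}-\mathbb P(Y_t>\mu_2\mid\mathcal F_t,A_t=2)}{\mathbb E[|Y_t-\mu_2|\mid\mathcal F_t,A_t=2]}.$$

This variable is centered given $(\mathcal F_t,A_t)$ and satisfies $|\zeta_t|\le1/5$. The density $1+\zeta_t$ raises the mean of arm 2 by exactly $\gamma_t$. Moreover, pathwise,

$$\sum_t\mathbb E_t\zeta_t^2\le\sum_t\frac{\pi_{t,2}\gamma_t^2}{\alpha^2\sigma^2}\le\frac{\chi\sum_t\gamma_td_t}{\eta\alpha^2\sigma^2}\le\frac{\chi\bar G}{\eta\alpha^2\sigma^2}\le\frac{CK}{\alpha^2}.$$

The martingale $\prod_{n<t}(1+\zeta_n)$ thus converges in $L^2$ to a density $\Lambda$ with $\mathbb E\Lambda^2\le e^{CK/\alpha^2}$. The measure $\tilde{\mathbb P}=\Lambda\mathbb P$ is a perturbation. For $\mathcal E=\{W<6w\}$, Lemma 2.7 gives $\tilde{\mathbb P}(\mathcal E)\ge1/2$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal E)\ge\tfrac14e^{-CK/\alpha^2}.\tag{4.3}$$

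*The trajectory on $\mathcal E$.* We first show that $G_t\ge16w$ by round $t_0=\tau(s_*/2)$. Otherwise, (2.2) and (2.3) give $\min\{u_{t,2},1\}\ge(a(2S_t)-28w)_+$ for all $t<t_0$. Then

$$G_{t_0}\ge\chi\int_0^{s_*/2}(a(2s)-28w)\,ds=\frac\chi2(Q-28ws_*)\ge16w,$$

a contradiction.

Now consider the rounds with $s_0/4\le S_t<s_0$. Their clock increments sum to at least $3s_0/4-\bar d\ge s_0/2$. In each of them, (2.2) gives, for every $j\ne2$,

$$u_{t,j}-u_{t,2}\ge\tfrac12\Delta_jS_t-\tfrac32\delta S_t+4w\ge\tfrac18L\beta(1+r_j).$$

The case $j=1$ shows that $\pi_{t,1}\le1/2$. Multiplying over $j\ne2$ gives

$$\frac1{u_{t,2}}=\prod_{j\ne2}u_{t,j}\ge\frac{(L/8)^{K-1}}{2\beta}.$$

Since $\eta g_t\ge\delta d_t/(2u_{t,2})$ in these rounds, $\eta\sum_tg_t\ge(L/8)^K$ on $\mathcal E$. Together with (4.3), this proves (4.2).

**3. The term $D$.** Return to the unperturbed case with the parameters (2.5), so that $w\le C_\alpha\beta z$. Let $a_1=\max\{\beta,12w\}$. We claim that

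$$15\eta B\ge J-K\log16-K\log(a_1/\beta).\tag{4.4}$$

If $a_1\ge1$, the right side is negative, because Lemma 2.5 gives $J\le K\log(1/\beta)$. Otherwise, define $s_1\le s_*$ by $a(s_1)=a_1$. The same lemma bounds the integrals of $f$ over $[0,\bar d/2]$, $[s_1/8,s_1]$ and $[s_1,s_*]$ by $K\log2$, $K\log8$ and $K\log(a_1/\beta)$, respectively. It therefore suffices to show that $15\eta B\ge\int_{\bar d/2}^{s_1/8}f$ when $4\bar d<s_1$.

By Lemma 2.7, the event $\{W<6w\}$ has probability at least $1/2$. On this event, take $s\in[2\bar d,s_1/2]$ and the round $t$ with $S_t\le s<S_{t+1}$. Then $S_t\ge s/2$. By (2.3), $u_{t,1}\ge a_1/2\ge\max\{6w,\delta S_t\}$. So (2.2) gives $u_{t,2}\le4u_{t,1}$, and $1-\pi_{t,1}\ge1/5$. Also,

$$u_{t,j}\le a(s/4)+12w+\tfrac32\Delta_js\le6\big(a(s/4)+\Delta_js/4\big).$$

On this event, therefore,

$$\eta\sum_tg_t\ge\frac1{30}\int_{2\bar d}^{s_1/2}f(s/4)\,ds=\frac2{15}\int_{\bar d/2}^{s_1/8}f,$$

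which proves (4.4).

Since $J\ge D-2K$, we obtain $D\le15\eta B+C_\alpha K+K\log_+z$. Moreover, $K\log_+z\le C_\alpha K+(c_\alpha z)^K$. By (4.1) and (4.2), $D\le C_\alpha\eta B$. Combining this with (4.2) completes the proof. □
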